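# Componentwise Finite-Time Consensus Fills the Octagon Hull: Sharp Limits for Distributed Hessian Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which states a componentwise finite-time consensus protocol can visit before the agents agree. The edge coupling is odd and nondecreasing, and it is continuous and nonzero away from the origin. Over all network sizes and all connected undirected switching graphs, the closure of the reachable set is the smallest polyhedron that contains the admissible initial states and is defined by bounds on $\pm x_a$ and $\pm x_a\pm x_b$. It does not depend on the coupling. If the coupling has a signum term, fixed trees suffice. The result is applied to the Hessian estimator that Li and Ding invert in their multi-objective optimisation algorithm. For constant weighted Hessians of order $n\ge2$ with spectra in $[m,L]$, the estimates stay positive definite on every network if $L/m<(n+\sqrt2)/(n-\sqrt2)$, and can become singular if this inequality is strictly reversed. If all objectives share one constant positive definite Hessian, the estimates are invertible for all positive weights and all networks exactly when that Hessian is ultrametric up to signs.**

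***Index Terms*—Finite-time consensus, reachable set, Hessian estimation, multi-objective optimisation, switching graphs.**

## I. Introduction

Finite-time consensus protocols allow networked agents to recover global quantities exactly. They are usually designed for scalars, using signum functions or fractional powers (Wang and Xiao, 2010; Chen et al., 2012), and are then applied to vectors and matrices entry by entry. When the estimates are fed back before agreement is reached, their transient values matter.

Li and Ding (2020) use such a design for time-varying multi-objective optimisation. Each agent estimates the average weighted Hessian by fixed-time consensus and inverts its estimate from the initial time onwards. The local Hessians are positive definite, but their conditioning is unrestricted, and the weights are varied to generate the Pareto front. Invertibility of the estimates is used without proof. In settings that allow indefinite local Hessians, Rahili and Ren (2017) protect a similar estimator by a projection, and Jiang et al. (2024) use a dead zone. These works do not determine when protection is needed for positive definite data.

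Some related facts are known. Wei et al. (2017) prove that $\ell_\infty$ balls are invariant under a node-based componentwise signum protocol. Češík (2023) shows that the convex hull property can fail for parabolic systems. Guillot and Rajaratnam (2015) show that soft thresholding can destroy positive definiteness, and give condition-number bounds that prevent this. For two agents with pure signum coupling, the difference of the states evolves by soft thresholding. To our knowledge, the reachable set of a whole network has not been determined.

The polyhedra that answer this question are called octagons in program analysis (Miné, 2006). Kimura et al. (2024) characterise their integer points by closure under the median and a discrete midpoint operation. Our characterisation is dynamical, and it holds for a whole class of couplings.

This paper makes three contributions. 1) For every coupling satisfying Assumptions 2 and 3 below, the closed reachable set over all connected switching networks is the octagon hull of the initial set. 2) If the coupling has a signum term, the same holds for fixed unweighted trees. For the coupling of Li and Ding, trees of polynomial size suffice. 3) For constant Hessians, we obtain the sharp condition-number threshold for invertibility, and we characterise the common Hessians for which all weights are safe.

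Section II states the model. Section III proves the reachability and invertibility results, Section IV gives examples with two agents, and Section V concludes.

Notation: The standard basis vectors are $e_a$, and $s_+=\max\{s,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\mathrm{sig}(s)^p=\mathrm{sign}(s)|s|^p$ and $\mathrm{clip}_\tau(s)=\mathrm{sign}(s)\min\{|s|,\tau\}$. Scalar functions, including the median $\mathrm{med}$ of three numbers, act componentwise.

## II. Problem Formulation

### A. Graph Theory

A *network* consists of a finite number $N$ of agents and a piecewise constant, undirected, unweighted graph on them. The neighbours of agent $i$ form the set $\mathcal N_i(t)$. Unless stated otherwise, networks satisfy the following condition.

*Assumption 1:* The graph is connected at all times. The intervals between switches have a positive lower bound, which may depend on the network.

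### B. Problem Formulation

Consider the protocol

$$\dot z_i=\sum_{j\in\mathcal N_i(t)}\phi(z_j-z_i),\qquad z_i\in\mathbb R^d. \tag{1}$$

*Assumption 2:* The function $\phi:\mathbb R\to\mathbb R$ is odd and nondecreasing. It is continuous and positive on $(0,\infty)$.

*Assumption 3:* $\limsup_{s\downarrow0}\phi(s)/s=\infty$.

We write $\gamma=\phi(0+)$, and say that $\phi$ has a *signum term* if $\gamma>0$.

*Remark 1:* Assumption 3 is necessary for finite-time agreement, since otherwise the gap between two agents decays at most exponentially near zero. Both assumptions hold for $\mathrm{sign}(s)$, for $\mathrm{sig}(s)^p$ with $0<p<1$, and for the coupling of Li and Ding (2020),

$$\phi(s)=\alpha\,\mathrm{sig}(s)^p+\beta\,\mathrm{sig}(s)^q+\gamma\,\mathrm{sign}(s), \tag{2}$$

where $\alpha,\beta,\gamma>0$ and $0<p<1<q$.

Let $\Phi(s)=\int_0^{|s|}\phi$. Solutions are taken in the Filippov sense. Thus $\dot z_i=\sum_{j\in\mathcal N_i}g_{ij}$ almost everywhere, with $g_{ij}=-g_{ji}\in\partial\Phi(z_j-z_i)$ componentwise. Between switches, each component is the subgradient flow of the convex *energy* $\sum_{\{i,j\}}\Phi(z_i-z_j)$, summed over edges.

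Such flows have unique global forward solutions. Moreover, if $\tilde z$ solves the same system with an additive input $h$, then

$$\|z(t)-\tilde z(t)\|\le\|z(0)-\tilde z(0)\|+\int_0^t\|h(s)\|\,ds \tag{3}$$

(Brézis, 1973, Chapter III).

*Definition 1:* Let $K\subset\mathbb R^d$ be nonempty and compact. The *reachable set* $\mathcal R(K)$ consists of all values $z_i(t)$, over all networks, agents, times and initial states in $K$. A *root* is a vector $\pm e_a$ or $\pm e_a\pm e_b$ with $a\ne b$. The *octagon hull* of $K$ is

$$\mathrm{Oct}(K)=\{y:\ u^Ty\le\max_{x\in K}u^Tx\ \text{ for every root }u\}.$$

Now let agent $i$ have a weight $\omega_i>0$ and a cost $f_i(x,t)=\frac12x^TQ_ix+b_i(t)^Tx$ on $\mathbb R^n$, with $Q_i\succ0$. The Hessian estimator (4c) of Li and Ding (2020) is then exactly (1)–(2), with

$$z_i(0)=H_i:=\omega_iQ_i.$$

It evolves independently of the decision variables, whose update (4d) contains $z_i^{-1}$. The estimates remain symmetric by uniqueness, so we use their $d=n(n+1)/2$ upper triangular entries as coordinates.

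The first lemma is a form of the usual comparison principle.

*Lemma 1:* Under Assumption 2, states that start in $K$ remain in $\mathrm{Oct}(K)$, whether or not the graphs are connected.

*Proof:* Let $u$ be a root, let $\{i,j\}$ be an edge, and put $v=z_j-z_i$. We claim that $u^Tv>0$ implies $u^Tg_{ij}\ge0$. This is clear for $u=\pm e_a$. For $u=\sigma e_a+\sigma'e_b$, we have $\sigma v_a>-\sigma'v_b$, and the claim follows because $\partial\Phi$ is odd and monotone.

Put $\pi_i=(u^Tz_i-\max_{x\in K}u^Tx)_+$ and $V_1=\frac12\sum_i\pi_i^2$. Then $V_1(0)=0$ and

$$\dot V_1=\sum_{\{i,j\}}(\pi_i-\pi_j)\,u^Tg_{ij}\le0 .$$

Hence $V_1\equiv0$. ■

Below, $D>0$ is an upper bound on the $\ell_\infty$ diameter of $K$, and $F=\phi(D)$. By Lemma 1, state differences are at most $D$ and edge terms are at most $F$ in absolute value, in every component.

## III. Reachability and Invertibility Analysis

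### A. Reachable Set over Switching Graphs

We first show that the non-Lipschitz behaviour of $\phi$ singles out the root directions.

*Lemma 2:* Let Assumptions 2 and 3 hold, and let $u\in\mathbb R^k\setminus\{0\}$ and $\rho>0$. Suppose that

$$u^Tv\le-\rho\|v\|^2\quad\Longrightarrow\quad u^T\phi(v)\le0. \tag{4}$$

Then $u$ is a positive multiple of a root.

*Proof:* After changing signs, permuting coordinates and rescaling $u$ and $\rho$, we may assume that $u\ge0$ and that its smallest nonzero entry is $u_1=1$. Suppose that $u$ is not a root. Then $\Lambda=\sum_{a>1}u_a>1$.

Put $B=\rho(k+(\Lambda+1)^2)$. For $0<s\le1/B$, define

$$s^+=\Lambda s+Bs^2\le(\Lambda+1)s,\qquad v=(-s^+,s,\dots,s)^T.$$

Then $u^Tv=-Bs^2\le-\rho\|v\|^2$. By (4), $\Lambda\phi(s)\le\phi(s^+)$, that is,

$$\frac{\phi(s)}s\le\Big(1+\frac{Bs}\Lambda\Big)\frac{\phi(s^+)}{s^+}.$$

Start from any $s_0\in(0,1/B]$ and iterate $s_{j+1}=s_j^+$ up to the first index $J$ with $s_J>1/B$. Since $s_{j+1}\ge\Lambda s_j$, we have $\sum_{j<J}Bs_j/\Lambda\le1/(\Lambda-1)$. Also $s_J\le(\Lambda+1)/B$. Therefore

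$$\frac{\phi(s_0)}{s_0}\le e^{1/(\Lambda-1)}\,B\,\phi\Big(\frac{\Lambda+1}B\Big).$$

This bound is independent of $s_0$, which contradicts Assumption 3. ■

Call a set *pair-invariant* if two agents that start in it, and are joined only to each other, remain in it.

*Lemma 3:* Under Assumptions 2 and 3, every nonempty compact pair-invariant set $C\subset\mathbb R^d$ satisfies $C=\mathrm{Oct}(C)$.

*Proof:* Two agents starting at $x,y\in C$ converge to $(x+y)/2$. Since $C$ is closed, it is convex. The initial right derivative of the agent at $x$ is $\phi(y-x)$. Indeed, unequal components follow a continuous vector field near $t=0$, and equal components do not move. Consequently, if $x$ maximises $u^T(\cdot)$ over $C$, then

$$u^T\phi(y-x)\le0\qquad\text{for all }y\in C. \tag{5}$$

We use induction on $d$. For $d=1$, the set is an interval. For $d\ge2$, there are two cases.

**Case 1:** $C$ has nonempty interior. Suppose that $P=\mathrm{Oct}(C)\ne C$. A segment from an interior point of $C$ to a point of $P\setminus C$ meets $\partial C$ at some $x_0\in\mathrm{int}\,P$.

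Choose $w\in\mathrm{int}\,C$ near $x_0$, and let $x$ be a point of $\partial C$ nearest to $w$. Since $\|x-x_0\|\le2\|w-x_0\|$, we may assume that $x\in\mathrm{int}\,P$. The ball centred at $w$ and passing through $x$ lies in $C$. Hence a supporting hyperplane of $C$ at $x$ has outer normal $u=x-w$.

This ball equals $x+\{v:u^Tv\le-\frac12\|v\|^2\}$. By (5) and Lemma 2, $u$ is a positive multiple of a root. Thus $x$ also maximises $u^T(\cdot)$ over $P$, which contradicts $x\in\mathrm{int}\,P$.

**Case 2:** $C$ has empty interior. Let $W$ be the direction space of its affine hull. Choose a nonzero $u\in W^\perp$ with minimal support $S$. By minimality, the vectors of $W^\perp$ supported in $S$ are the multiples of $u$. Hence the coordinate projection onto $\mathbb R^S$ maps $W$ onto $u_S^\perp$.

Applying (5) at a relative interior point of $C$ gives $u_S^T\phi(v')\le0$ for all small $v'\in u_S^\perp$. Now let $v\in\mathbb R^S$ be small with $u_S^Tv\le0$. Its orthogonal projection onto $u_S^\perp$ is $v'=v+\theta u_S$ with $\theta\ge0$. Monotonicity gives

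$$u_S^T\phi(v)\le u_S^T\phi(v')\le0.$$

The premise of (4) forces $\|v\|\le\|u_S\|/\rho$, so (4) holds for $u_S$ when $\rho$ is large. By Lemma 2, we may take $u$ to be a root.

The function $u^Tx$ has a constant value $b$ on $C$. Delete one coordinate in $S$. The resulting projection $C'$ is compact and pair-invariant, so by induction it is defined by root inequalities. Those inequalities and the equation $u^Tx=b$ define $C$. Hence $C=\mathrm{Oct}(C)$. ■

*Theorem 1:* Let Assumptions 1–3 hold. For every nonempty compact $K\subset\mathbb R^d$,

$$\overline{\mathcal R(K)}=\mathrm{Oct}(K).$$

*Proof:* Let $C$ be the closure of the set of states reachable when disconnected graphs are also allowed. Lemma 1 gives $K\subset C\subset\mathrm{Oct}(K)$.

Given two such reachable states, run their networks side by side, and freeze each at the required time by deleting its edges. Then join the two agents that hold these states. Their subsequent states are reachable too. By (3), the closure $C$ is therefore pair-invariant. Lemma 3 gives $C=\mathrm{Oct}(C)\supset\mathrm{Oct}(K)$.

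It remains to restore connectivity. Take a possibly disconnected network of $N$ agents on $[0,T]$. Replace agent $i$ by copies $(i,k)$, $1\le k\le M$, with the same initial state. At time $t$, join distinct agents $(i,k)$ and $(j,l)$ if $i=j$, or $k=l$, or $\{i,j\}$ is an original edge at time $Mt$. This network satisfies Assumption 1.

By symmetry and uniqueness, all copies of $i$ have a common state $Z_i(t)$. Average their equations over $k$. Edges between these copies cancel. Each original edge contributes $M\bar g_{ij}$, where $\bar g_{ij}=-\bar g_{ji}\in\partial\Phi(Z_j-Z_i)$. The other edges contribute at most $NF$ per component.

Thus $Z(t/M)$ solves the original system with an input of size at most $NF/M$ per component. By (3), it converges to the original solution on $[0,T]$ as $M\to\infty$. ■

*Remark 2:* For linear coupling, the states remain in the convex hull of $K$. For $\mathrm{sig}(s)^p$ with $0<p<1$, the closed reachable set is the same as for the signum function, however close $p$ is to one.

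### B. Reachable Set over Fixed Trees

With a signum term, switching is unnecessary. Call

$$\xi(x,x',\tau)=x+\mathrm{clip}_\tau(x'-x),\qquad x,x'\in K,\quad0\le\tau\le D,$$

a *stopped point*. A *median tree* is a rooted tree in which every internal vertex has three children. Each leaf $v$ carries a stopped point $y_v$, and each internal vertex $v$ carries the median $y_v$ of its children's values.

The recursion in the next proof is a balanced version of the argument of Baker and Pixley (1975).

*Lemma 4:* Let $d\ge2$. Every $y\in\mathrm{Oct}(K)$ is the value at the top vertex of a median tree with $O(d^3)$ edges.

*Proof:* Translate so that $y=0$. For each coordinate $a$, there are $x,x'\in K$ with $x_a\le0\le x'_a$. The stopped point $w^a=\xi(x,x',-x_a)$ has $a$th coordinate zero.

Fix $a\ne b$. There is a stopped point $w^{++}$ whose coordinates $a$ and $b$ are both nonnegative. To see this, take $x\in K$ with $x_a+x_b\ge0$. If $x$ itself does not qualify, say $x_a<0$, choose $x'\in K$ with $x'_a\ge0$ and use $\xi(x,x',-x_a)$. Sign changes give stopped points $w^{+-},w^{-+},w^{--}$ in the other closed quadrants. Then

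$$\mathrm{med}\big(\mathrm{med}(w^a,w^{++},w^{-+}),\ \mathrm{med}(w^a,w^{+-},w^{--}),\ w^b\big)$$

vanishes in coordinates $a$ and $b$.

Split any coordinate set $I$ with $|I|\ge3$ into three nearly equal parts $I_k$. The median of three vectors that vanish on the respective sets $I\setminus I_k$ vanishes on $I$. Since $|I\setminus I_k|-2\le\frac23(|I|-2)$, this recursion reaches pairs within $1+\log_{3/2}d$ levels. The size bound follows from $\log_{3/2}3<3$. ■

For scalar values $z$ on a median tree, let $\mathrm{TV}(z)$ be the sum of $|z_v-z_w|$ over its edges. The next lemma is a quantitative form of the median rule for tree parsimony (Farris, 1970).

*Lemma 5:* Let $o$ be the top vertex, and let $\mathbf y=(y_v)$ be one component of the vertex values. For every scalar assignment $z$,

$$\mathrm{TV}(z)\ge\mathrm{TV}(\mathbf y)+|z_o-y_o|-\sum_{\text{leaves }v}|z_v-y_v|.$$

*Proof:* Resetting the leaves to $y_v$ changes $\mathrm{TV}(z)$ by at most the last sum. We may therefore assume that $z_v=y_v$ at the leaves.

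We show by induction that $\mathrm{TV}_v(z)\ge\mathrm{TV}_v(\mathbf y)+|z_v-y_v|$ on the subtree below $v$. This holds at leaves. If $w$ ranges over the children of $v$, the induction hypothesis and the triangle inequality give

$$\mathrm{TV}_v(z)\ge\sum_w\big(\mathrm{TV}_w(\mathbf y)+|z_v-y_w|\big).$$

Since $y_v$ is the median of three numbers, $\sum_w|z_v-y_w|\ge\sum_w|y_v-y_w|+|z_v-y_v|$. This gives the induction step. ■

*Theorem 2:* Let Assumption 2 hold with $\gamma>0$, let $d\ge2$, and let $y\in\mathrm{Oct}(K)$. For a sufficiently large integer $\ell$, put

$$\delta=\big(\phi(D/\ell)-\gamma+1/\ell\big)^{1/2}.$$

There are a fixed tree with $O(d^3\ell^5)$ agents, initial states in $K$, an agent $o$ and a time $t$ such that

$$\|z_o(t)-y\|=O(d^4\delta).$$

The constants and the lower bound on $\ell$ depend only on $\phi$ and $D$. In particular, the states reachable on fixed trees are dense in $\mathrm{Oct}(K)$. For a fixed coupling (2) and fixed $D$, accuracy $\varepsilon$ is obtained with a number of agents polynomial in $d$ and $1/\varepsilon$.

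*Proof:* Take the median tree of Lemma 4, with $P=O(d^3)$ edges. Subdivide every edge into a path of $\ell$ edges, and call the result the *core*. At a leaf $v$ with value $\xi(x,x',\tau)$, put

$$\tau'=\max\{\tau,D/\ell\},\qquad\mu=\lceil\gamma\ell^4/\tau'\rceil .$$

Attach to $v$ a set of $\mu-1$ pendant agents, and $\ell$ paths of $\ell^4$ agents each, called *arms*. The leaf and its pendant agents start at $x$, and its arms start at $x'$. The other agents start anywhere in $K$. Since $\gamma\ell^4/D\le\mu=O(\ell^5)$, this tree has the stated size.

We work in one component. A path whose end values differ by $s$ has energy at least $\gamma|s|$. If $|s|\le D$, linear interpolation over $\ell$ edges has energy

$$\ell\,\Phi(s/\ell)\le\gamma|s|+D\delta^2. \tag{6}$$

**Step 1: each leaf moves with its pendant agents.** By symmetry, the pendant agents of $v$ share one state. Whenever it differs from $z_v$, the derivative of the absolute difference is at most $-\mu\gamma+(\ell+1)F$. This is negative for large $\ell$, so the difference stays zero. Summing their equations shows that $\mu\dot z_v$ is the sum of the terms from the $\ell$ arms and from one core edge.

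**Step 2: each leaf approaches its stopped point.** Put $\nu=\gamma\ell/\mu\le D/\ell^3$ and $\xi(t)=\xi(x,x',\nu t)$. Define $\zeta_v=\xi$. At the $k$th agent of each arm, define

$$\zeta_k=x'+(1-k/\ell)_+(\xi-x').$$

Consider

$$V_2=\frac\mu2(z_v-\xi)^2+\frac12\sum_{j\text{ in the arms}}(z_j-\zeta_j)^2,\qquad V_2(0)\le\frac{\ell^2D^2}2 .$$

Let $E_A$ be the energy of these arms, including their edges to $v$. The subgradient inequality gives

$$\dot V_2\le E_A(\zeta)-E_A(z)-\mu\dot\xi\,(z_v-\xi)+FD+\ell^2\nu D. \tag{7}$$

The last two terms bound the contributions of the core edge and of $\dot\zeta$ on the arms. For $t\le2\ell^3$, we have

$$\begin{aligned}
E_A(\zeta)&\le\gamma\ell|\xi-x'|+\ell D\delta^2,\\
E_A(z)&\ge\gamma\ell|z_v-x'|-2\gamma F,\\
-\mu\dot\xi\,(z_v-\xi)&\le\gamma\ell\big(|z_v-x'|-|\xi-x'|\big).
\end{aligned}$$

The first bound follows from (6). For the second, the mean of an arm moves at speed at most $F/\ell^4$, so it stays within $2F/\ell$ of $x'$. The energy of the arm is at least $\gamma$ times the distance from $z_v$ to that mean. The third bound holds because $-\dot\xi/\nu$ is a subgradient of $|\cdot-x'|$ at $\xi$.

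Substituting into (7), and using $\ell\delta^2\ge1$, gives $\dot V_2=O(\ell\delta^2)$. Hence $V_2=O(\ell^4\delta^2)$ and $|z_v-\xi|=O(\delta)$ for $t\le2\ell^3$.

Moreover, $\tau'(1-1/\mu)\le\nu\ell^3\le\tau'$. Thus $|\nu t-\tau|=O(1/\ell)$ on the interval $\mathcal I=[\ell^3,\ell^3+\ell^2]$. For every leaf, it follows that

$$|z_v(t)-y_v|=O(\delta),\qquad t\in\mathcal I. \tag{8}$$

**Step 3: the core evaluates the medians.** Let $\eta$ interpolate the values $y_v$ linearly along the core paths. Put $V_3=\frac12\sum_i(z_i-\eta_i)^2$, summed over the core agents other than the leaves. Then $V_3\le P\ell D^2/2$.

Let $E_C$ be the core energy, and let $\hat\eta$ be $\eta$ with its leaf values replaced by $z_v(t)$. The subgradient inequality gives $\dot V_3\le E_C(\hat\eta)-E_C(z)$. The function $\Phi$ is $F$-Lipschitz on $[-D,D]$. Hence (6), (8) and Lemma 5 give, on $\mathcal I$,

$$\begin{aligned}
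E_C(\hat\eta)&\le\gamma\,\mathrm{TV}(\mathbf y)+O(P\delta),\\
E_C(z)&\ge\gamma\,\mathrm{TV}(\mathbf y)+\gamma|z_o-y_o|-O(P\delta).
\end{aligned}$$

Therefore $\gamma|z_o-y_o|\le-\dot V_3+O(P\delta)$. The average of $|z_o-y_o|$ over $\mathcal I$ is thus $O(P/\ell+P\delta)=O(P\delta)$.

Summing over the $d$ components gives a time $t\in\mathcal I$ at which $\|z_o(t)-y\|=O(dP\delta)$. Finally, $\delta\to0$ as $\ell\to\infty$, and $\delta=O(\ell^{-p/2})$ for (2). ■

### C. Invertibility of the Hessian Estimates

*Theorem 3:* Let Assumptions 1–3 hold, and let $n\ge2$ and $0<m<L$. Over all networks, agents, times and initial matrices $mI\preceq H_i\preceq LI$,

$$\inf\lambda_{\min}(z_i(t))=\frac{L+m}2-\frac n{\sqrt2}\cdot\frac{L-m}2 . \tag{9}$$

Consequently, put

$$\kappa_n=\frac{n+\sqrt2}{n-\sqrt2}.$$

If $L/m<\kappa_n$, the estimates are uniformly positive definite. If $L/m>\kappa_n$, some network and some such Hessians produce a singular estimate. When $\gamma>0$, these statements also hold with networks restricted to fixed trees.

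*Proof:* Put $c=(L+m)/2$ and $r=(L-m)/2$. The initial set is $cI+r\mathcal B$, where $\mathcal B$ consists of the symmetric matrices with $\|X\|\le1$. Its octagon hull is $cI+r\,\mathrm{Oct}(\mathcal B)$.

Every row of a matrix in $\mathcal B$ has Euclidean norm at most one. Thus

$$|X_{ab}|+|X_{ab'}|\le\sqrt2\qquad(b\ne b').$$

These conditions consist of root inequalities, so they hold throughout $\mathrm{Oct}(\mathcal B)$. Averaging over the pairs $b\ne b'$ gives $\sum_b|X_{ab}|\le n/\sqrt2$. Hence $\lambda_{\min}(X)\ge-n/\sqrt2$ on $\mathrm{Oct}(\mathcal B)$.

Let $X^*$ have all entries equal to $-1/\sqrt2$, so that $\lambda_{\min}(X^*)=-n/\sqrt2$. On any two coordinates, $X^*$ agrees with a matrix in $\mathcal B$. For a diagonal entry and another entry of its row, use the block

$$-\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},$$

padded with zeros. In all other cases, keep the two entries and their mirror images, and set the remaining entries to zero. This matrix has norm $1$ if the two entries share an index, and $1/\sqrt2$ otherwise.

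A root involves at most two coordinates, so $X^*\in\mathrm{Oct}(\mathcal B)$. Theorems 1 and 2 now give (9). Its right-hand side has the sign of $\kappa_n-L/m$. An estimate that acquires a negative eigenvalue is singular at an earlier time, by continuity. ■

*Remark 3:* We have $\kappa_2\approx5.83$, $\kappa_3\approx2.78$, $\kappa_{10}\approx1.33$ and $\kappa_{100}\approx1.03$. At $L/m=\kappa_n$, the estimates are positive semidefinite but not uniformly positive definite. For a fixed coupling (2) and fixed $m<L$, Theorem 2 gives singular estimates on trees of size polynomial in $n$, for all large $n$.

To generate a Pareto front, the weights must vary. We next allow arbitrary positive weights, without normalisation, in the simplest case of a common Hessian.

Call a symmetric matrix $Q$ *ultrametric up to signs* if, for some diagonal matrix $\Sigma$ with diagonal entries $\pm1$, the matrix $U=\Sigma Q\Sigma$ satisfies

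$$U_{ab}\ge\min\{U_{ak},U_{kb}\}\ge0\qquad\text{for all }a,b,k.$$

The block structure of ultrametric matrices used below is classical; see Dellacherie et al. (2014).

*Theorem 4:* Let Assumptions 1–3 hold, and let $H_i=\omega_iQ$ with $Q\succ0$. The estimates are invertible at all times, for all networks and all positive weights, if and only if $Q$ is ultrametric up to signs. When $\gamma>0$, the equivalence also holds for fixed trees. For $n\ge3$, these matrices $Q$ form a set of Lebesgue measure zero.

*Proof:* Let $\theta_1<\dots<\theta_J$ be the distinct nonzero absolute values of the entries of $Q$, and let $\theta_0=0$. Define $T_j$ to have entry $\mathrm{sign}(Q_{ab})$ where $|Q_{ab}|\ge\theta_j$, and zero elsewhere.

A matrix $X$ lies in $\mathrm{Oct}(\{0,Q\})$ exactly when every root functional takes a value at $X$ between zero and its value at $Q$. The one-term roots give $X_{ab}=\mathrm{sign}(Q_{ab})h_{ab}$ with $0\le h_{ab}\le|Q_{ab}|$. The only further conditions are that $h_{ab}-h_{a'b'}$ lies between zero and $|Q_{ab}|-|Q_{a'b'}|$. Hence

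$$\mathrm{Oct}(\{0,Q\})=\Big\{\sum_jt_jT_j:\ 0\le t_j\le\theta_j-\theta_{j-1}\Big\}.$$

For weights in $[\omega_-,\omega_+]$, the octagon hull of the initial set is

$$\omega_-Q+(\omega_+-\omega_-)\,\mathrm{Oct}(\{0,Q\}).$$

If all $T_j\succeq0$, Lemma 1 gives $z_i(t)\succeq\omega_-Q\succ0$. Otherwise, for large $\omega_+/\omega_-$, the hull contains a matrix with a negative eigenvalue. Theorem 1, or Theorem 2 for trees, then gives a singular estimate.

It remains to determine when all $T_j\succeq0$. If $Q$ is ultrametric up to signs, the relation $U_{ab}\ge\theta_j$ is symmetric and transitive. After a permutation, $\Sigma T_j\Sigma$ is therefore a direct sum of all-ones blocks and possibly a zero block. Thus $T_j\succeq0$.

Conversely, a positive semidefinite matrix with entries in $\{0,\pm1\}$ is a Gram matrix of zero or unit vectors. Any two of these vectors are orthogonal or equal up to sign. Applied to $T_1$, this gives a $\Sigma$ for which $U=\Sigma Q\Sigma$ is entrywise nonnegative. Applied to $\Sigma T_j\Sigma$, it shows that the relation $U_{ab}\ge\theta_j$ is transitive for every $j$. This is the ultrametric inequality.

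For $n\ge3$, that inequality forces the two smallest of $|Q_{12}|,|Q_{13}|,|Q_{23}|$ to coincide. This proves the last claim. ■

*Remark 4:* The counterexamples can use time-invariant quadratic costs. All partial time derivatives then vanish, so Assumptions 1–4 of Li and Ding (2020), as stated, hold for any positive gains. Hence, for $n\ge2$, those assumptions do not ensure that the inverse in their update exists. Above $\kappa_n$, no coupling satisfying our Assumptions 2 and 3 ensures it on all networks. We make no claim about the decision variables after a singularity.

*Remark 5:* For constant Hessians, the obstruction disappears with the coupling $\phi(\|v\|_F)v/\|v\|_F$, which is direction-preserving in the sense of Wei et al. (2017). The proof of Lemma 1 then applies to every linear functional. The estimates therefore remain in the convex hull of the $H_i$.

## IV. Examples

The preceding theorems allow any network size. This section shows that singularities already occur with two agents joined by an edge.

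### A. Numerical Example

Take the Hessian-estimator parameters from the scalar simulations of Li and Ding (2020): $\alpha=\beta=0.01$, $p=1/3$, $q=5/3$ and signum gain $1$. Let

$$Q=\begin{bmatrix}4&12\\12&40\end{bmatrix}\succ0,\qquad H_1=\tfrac34Q,\qquad H_2=\tfrac14Q.$$

Each entry of $z_1$ decreases at speed at least one until it reaches the corresponding entry of $Q/2$. At $t=1$, its first diagonal entry is therefore $2$, and its second is at most $29$.

The off-diagonal entry starts at $9$ and decreases at speed at most $\phi(6)<1.22$. Hence

$$\det z_1(1)\le2\cdot29-7.78^2<0 .$$

The first agent's estimate is singular at some time in $(0,1)$.

### B. Two Agents in High Dimension

Let $c$ and $r$ be as in the proof of Theorem 3.

*Proposition 1:* Let Assumption 2 hold and let $mI\preceq H_i\preceq LI$. With $N$ agents, $\lambda_{\min}(z_i(t))\ge c-r\sqrt{Nn}$. If $\gamma>0$, $n\ge3$ and $\phi(2r\sqrt{3/n})\le3\gamma/2$, two agents can reach

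$$\lambda_{\min}(z_1(t))\le c-\frac{r\sqrt n}{21}.$$

*Proof:* Apply (3) to every entry, comparing with the constant solution $cI$. This gives $\sum_i\|z_i(t)-cI\|_F^2\le Nnr^2$, and the first claim follows.

For the second, let $k=3^j$ be the largest power of three not exceeding $n$. Define

$$X_{ab}=k^{-1/2}\cos(2\pi\,a\cdot b/3),\qquad a,b\in\mathbb Z_3^j,$$

and pad $X$ with zeros. The nonzero block is the real part of a unitary Fourier matrix, so $\|X\|\le1$.

Take $H_1=cI-rX$ and $H_2=cI+rX$. The difference $\Delta=z_2-z_1$ satisfies $\dot\Delta=-2\phi(\Delta)$, and $z_1=cI-\Delta/2$. Put $s=r/\sqrt k$. Initially, at least $k^2/3$ entries in the block of $\Delta$ equal $2s$, and the others equal $-s$.

At time $s/(2\gamma)$, the negative entries have vanished. The positive entries are at least $2s-s\phi(2s)/\gamma\ge s/2$. Testing with the all-ones vector on the block gives $\lambda_{\min}(z_1)\le c-r\sqrt k/12$. Since $k>n/3$, the claim follows. ■

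Thus, for fixed $c$ and a fixed coupling with a signum term, the critical ratio $L/m$ for two agents is $1+\Theta(n^{-1/2})$. For unrestricted network size it is $\kappa_n=1+\Theta(n^{-1})$.

## V. Conclusion

Under Assumptions 1–3, all componentwise protocols of the form (1) have the same closed reachable set, the octagon hull. A signum term makes this set attainable, up to closure, on fixed trees. For constant Hessians, this gives the sharp invertibility threshold $(n+\sqrt2)/(n-\sqrt2)$. For a common Hessian and arbitrary weights, it gives an ultrametric criterion.

Two questions remain open: whether fixed graphs suffice without a signum term, and what the exact threshold is for a prescribed number of agents.
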